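# Gelfand and Kolmogorov numbers of weighted Sobolev embeddings with rotation-invariant subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev embeddings of Besov and Triebel–Lizorkin spaces with polynomial weights commute with the orthogonal group. We ask whether the orders of their Gelfand and Kolmogorov numbers can be attained by invariant subspaces. In the plane they can, up to at most a logarithmic factor. In dimension $d\ge3$ invariance may cost a power of $n$. We find the exact order when the smoothness and the weight exponent are large, and the exact power of $n$ in three further ranges.

## 1 Introduction

Let $w_\alpha(x)=(1+|x|^2)^{\alpha/2}$, $\alpha>0$, and consider the embedding

$$
\mathrm{id}:A^{s_1}_{p_1,q_1}(\mathbb R^d,w_\alpha)\hookrightarrow A^{s_2}_{p_2,q_2}(\mathbb R^d),\tag{1.1}
$$

where each $A$ stands for $B$ or $F$. In the non-limiting case its approximation numbers were determined by Skrzypczak [14], and its Gelfand and Kolmogorov numbers by Zhang and Fang [18]; see also [19]. In the most interesting range of parameters, the optimal subspaces come from the random constructions of Kashin [10] and Gluskin [7].

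The weight destroys translation invariance, but (1.1) still commutes with $O(d)$. For Hilbert spaces, optimal subspaces are spanned by singular vectors and essentially inherit this symmetry. Random subspaces do not. *Is it necessary to break the symmetry, and what is lost by keeping it?* For Gelfand numbers, invariance means that the measurements of a rotated function can be computed from those of the original function.

The closest earlier notion is Ismagilov's trigonometric width [9, 12], which uses translation-invariant subspaces on the torus. Widths on homogeneous manifolds, as in [6], allow arbitrary subspaces, while work on radial spaces, as in [11], restricts the functions to be approximated. We know of no earlier treatment of the present question.

We reduce the problem to functions on copies of a circle, by testing against spherical harmonics concentrated near great circles. These harmonics, together with zonal ones, also give the lower bounds. Both families are familiar as extremizers in Sogge's estimates [15]. The reduction is inspired by the two-ends argument for the Kakeya problem [17]. On the circles we use a sheared version of the product argument of Indyk and Szarek [8]. As in [14, 18], the pieces are summed with Carl's technique of ideal quasi-norms [2].

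**Notation 1.1.** All spaces are complex, and $1/p+1/p'=1$. Constants in $\lesssim$ and $\sim$ depend only on the fixed parameters. The letters $K,L,R$ denote numbers in $\{1,2,4,\dots\}$, and $N$ is a sufficiently large integer. *Invariant* and *equivariant* refer to the action $f\mapsto f\circ g$ of $O(d)$. We assume $d\ge2$ and put

$$m=d-1,\qquad \nu=\frac{d-2}{2}.$$

**Definition 1.2.** For an equivariant operator $T:X\to Y$, the *invariant Kolmogorov and Gelfand numbers* are

$$
d_n^\circ(T)=\inf_{\dim\mathcal N<n}\ \sup_{\|f\|\le1}\operatorname{dist}(Tf,\mathcal N),\qquad
c_n^\circ(T)=\inf_{\operatorname{codim}\mathcal M<n}\|T|_{\mathcal M}\|,
$$

where $\mathcal N\subset Y$ and $\mathcal M\subset X$ are closed invariant subspaces. Without invariance one obtains the usual numbers $d_n$ and $c_n$.

Let $s_n$ stand for $d_n$ or $c_n$. Images, preimages, sums and intersections of invariant subspaces give the following properties.

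**(P1)** We have $s_n\le s_n^\circ$, and $s_n^\circ(BTA)\le\|B\|s_n^\circ(T)\|A\|$ for equivariant $A,B$.

**(P2)** If $\sum(n_\iota-1)<n$, then $s_n^\circ(\sum T_\iota)\le\sum s^\circ_{n_\iota}(T_\iota)$.

For $\tau>0$ put $\|T\|_{(\tau)}=\sup_n n^\tau s_n^\circ(T)$ and $\rho=1/(1+\tau)$. Distributing $n-1$ in (P2) proportionally to $\|T_\iota\|_{(\tau)}^\rho$, and rounding down, gives

$$
\Big\|\sum T_\iota\Big\|_{(\tau)}^\rho\lesssim\sum\|T_\iota\|_{(\tau)}^\rho.\tag{1.2}
$$

Section 2 states the results. Section 3 reduces (1.1) to model operators and estimates them. Section 4 completes the proofs.

## 2 Main results

The norm of $f$ in $A^s_{p,q}(\mathbb R^d,w_\alpha)$ is that of $w_\alpha f$ in $A^s_{p,q}(\mathbb R^d)$. Throughout, $s_2<s_1$ and $1\le p_1,p_2,q_1,q_2\le\infty$, with $p<\infty$ for $F$-spaces. Put

$$\gamma=\frac1{p_1}-\frac1{p_2},\qquad \delta=s_1-s_2-d\gamma,\qquad \mu=\min(\alpha,\delta).$$

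We assume $\delta\ne\alpha$ and the compactness condition $\mu>d\max(0,-\gamma)$. To treat both widths together, set

$$r=p_2\quad\text{if }s_n=d_n,\qquad r=p_1'\quad\text{if }s_n=c_n.$$

The *Kashin range* is $\gamma>0$, $2<r<\infty$. There we write

$$\beta=\frac12-\frac1r,\qquad b=\min(\gamma,\beta),\qquad b^*=\min(\gamma,2\beta).$$

By [18], $s_n(\mathrm{id})\sim n^{-\mu/d-\min(\gamma,0)}$ if $\gamma\le0$ or $r\le2$. In the Kashin range,

$$
s_n(\mathrm{id})\sim n^{-\min\{\mu/d+b,\ \mu r/(2d)\}},\tag{2.1}
$$

provided the two entries of the minimum differ. The lower bound in (2.1) comes from a single wavelet block and also holds when they agree.

**Theorem 2.1.** *If $\gamma\le0$ or $r\le2$, then $s_n^\circ(\mathrm{id})\sim s_n(\mathrm{id})$. In the Kashin range, if $\mu\ge d(d-1)$, then*

$$s_n^\circ(\mathrm{id})\sim n^{-\varkappa_1},\qquad \varkappa_1=\frac{\mu+2b+\nu b^*}{d}.$$

*Explicitly,*

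- (i) $\varkappa_1=\frac\mu d+\beta$ *if* $\gamma\ge2\beta$;
- (ii) $\varkappa_1=\frac\mu d+\frac2d\beta+\frac{d-2}{2d}\gamma$ *if* $\beta\le\gamma\le2\beta$;
- (iii) $\varkappa_1=\frac\mu d+\frac{d+2}{2d}\gamma$ *if* $\gamma\le\beta$.

For smaller $\mu$, four more exponents enter:

$$
\varkappa_2=\frac{\mu+b}{d-1},\quad
\varkappa_3=\frac{\mu}{d-2+2/r},\quad
\varkappa_4=\frac{\mu+\nu b^*}{d-2+4/r},\quad
\varkappa_5=\frac{\mu r}{2d}.
$$

**Theorem 2.2.** *In the Kashin range let $\varkappa=\min(\varkappa_1,\dots,\varkappa_5)$. For every $\mu>0$,*

$$s_n^\circ(\mathrm{id})\gtrsim n^{-\varkappa}.$$

*Moreover, $s_n^\circ(\mathrm{id})\lesssim n^{-\varkappa}(\log 2n)^C$ for some $C$ in each of the following cases:*

- (a) $(d-2)(r-2)<1$;
- (b) $\gamma=1/r'$, *that is, $p_1=1$ for Kolmogorov numbers and $p_2=\infty$ for Gelfand numbers;*
- (c) $\mu\le d\gamma/(r-1)$, *in which case* $\varkappa=\min(\varkappa_3,\varkappa_5)$.

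Comparison with the unrestricted numbers gives three conclusions.

1. For $d=2$, condition (a) always holds and $\varkappa$ is the exponent in (2.1). Invariance costs at most a logarithmic factor, and only a constant if $\mu\ge2$.

2. Let $d\ge3$ and $\mu\ge d(d-1)$. In the Kashin range,
$$d_n^\circ\sim d_n\iff \frac1{p_1}+\frac1{p_2}\ge1,\qquad c_n^\circ\sim c_n\iff\frac1{p_1}+\frac1{p_2}\le1.$$
By [14], the approximation numbers $a_n$ have exponent $\mu/d+\min(\beta,\max(\gamma-\beta,0))$. Thus *invariant subspaces are optimal exactly when linear methods are optimal*. Otherwise $s_n$, $s_n^\circ$ and $a_n$ have three different orders. For example, $d=3$, $p_1=2$, $p_2=6$ give
$$d_n\sim n^{-\mu/3-1/3},\qquad d_n^\circ\sim n^{-\mu/3-5/18},\qquad a_n\sim n^{-\mu/3}.$$

3. For $d\ge3$ and $\mu$ as in (c), the criterion is different: invariance costs a power of $n$ exactly when $r>2(d-1)/(d-2)$.

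## 3 Model spaces and invariant widths

### 3.1 Discretization of function spaces

The sphere $\mathbb S=\mathbb S^{d-1}$, the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $O(d)$ carry their invariant probability measures. We use the following standard facts; see [3].

The spaces $\mathcal H_\ell$ of spherical harmonics are irreducible and mutually inequivalent, with $\dim\mathcal H_\ell\sim(\ell+1)^{2\nu}$. Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal H_\ell$. Fix a smooth nonincreasing $\chi$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$, and put

$$\Phi_1=\Pi_0,\qquad \Phi_L=\sum_\ell\big(\chi(\ell/L)-\chi(2\ell/L)\big)\Pi_\ell\quad(L\ge2).$$

These operators sum to the identity, and their kernels have uniformly bounded $L_1$-norms. For $L\ge2$ and $1\le p\le\infty$ we have $\|\Phi_Lf\|_p\lesssim L^{-2N}\|\Delta_{\mathbb S}^Nf\|_p$. We also use the Bernstein and Nikol'skii inequalities for spherical polynomials.

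For $f=(f_1,\dots,f_K)$ write $\|f\|_p=(\sum_k\|f_k\|_p^p)^{1/p}$. The model operator

$$T_{K,L}:L_{p_1}(\{1,\dots,K\}\times\mathbb S)\to L_{p_2}(\{1,\dots,K\}\times\mathbb S),\qquad L\le K,$$

applies $\Phi_L$ to every component. Its range lies in

$$\mathcal P=\bigoplus_{\ell\in\mathcal L}\mathbb C^K\otimes\mathcal H_\ell,\qquad \mathcal L=\{\ell\ge0:L/4\le\ell+1\le L\},\qquad\dim\mathcal P\sim KL^m.$$

Its norm is $\lesssim L^{m\gamma}$ if $\gamma\ge0$, and $\lesssim K^{-\gamma}$ if $\gamma<0$. By Schur's lemma, the invariant subspaces of $\mathcal P$ are

$$
\mathcal M=\bigoplus_\ell V_\ell\otimes\mathcal H_\ell,\quad V_\ell\subset\mathbb C^K,\qquad
\operatorname{codim}\mathcal M\sim L^{d-2}\sum_\ell\operatorname{codim}V_\ell.\tag{3.1}
$$

**Proposition 3.1.** *There are equivariant operators $P_K$ with $\mathrm{id}=\sum_KP_K$ and $\|P_K\|\lesssim K^{-\mu-d\min(\gamma,0)}$ such that, for $\tau>0$ and $\rho=1/(1+\tau)$,*

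$$
\|P_K\|_{(\tau)}^\rho\lesssim K^{-\rho(\mu+m\gamma)}\sum_{L\le K}\|T_{K,L}\|_{(\tau)}^\rho.\tag{3.2}
$$

**Proof.** By elementary embeddings, we may take $B^{s_1}_{p_1,\infty}(w_\alpha)$ as source and $B^{s_2}_{p_2,1}$ as target. Let $(\varphi_j)_{j\ge0}$ be a radial dyadic resolution of unity. Write $\tilde\varphi_j$ for the sum of $\varphi_j$ and its neighbours, and define $\tilde\Phi_L$ likewise.

For $f$ in the unit ball put $f^{(j)}=(\varphi_j(D)f)(2^{-j}\cdot)$. By the Fourier-analytic description of the weighted spaces [16, Ch. 6], every derivative of $f^{(j)}$, multiplied by $w_\alpha(2^{-j}\cdot)$, has $L_{p_1}$-norm $\lesssim2^{-j(s_1-d/p_1)}$.

Take a smooth dyadic partition of unity $(\chi_R)$ on $[0,\infty)$, with $\chi_1\in C_c^\infty(-2,2)$ and $\operatorname{supp}\chi_R\subset[R/2,2R]$ for $R\ge2$. On $\mathbb R\times\mathbb S$ define $F(\varrho,\omega)=\chi_R(\varrho)f^{(j)}(\varrho\omega)$. For all fixed $N_1,N_2$,

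$$\|\partial_\varrho^{N_1}(R^{-2}\Delta_{\mathbb S})^{N_2}F\|_{p_1}\lesssim H:=2^{-j(s_1-d/p_1)}(1+2^{-j}R)^{-\alpha}R^{-m/p_1}.$$

For $R\ge2$ this follows by integration in polar coordinates. For $R=1$, bound the derivatives of $f^{(j)}$ uniformly by Sobolev's inequality.

Expand $F=\sum_{i\ge0}\sum_k\xi_{i,k}(\varrho)F_{i,k}(\omega)$ in compactly supported orthogonal wavelets with $N+1$ vanishing moments. Here $\|\xi_{i,k}\|_\infty\sim1$, and level $0$ contains the scaling functions. At most $C_02^iR$ wavelets of level $i$ meet $\operatorname{supp}\chi_R$, where $C_0$ is a power of two. For $\iota=(j,R,i,L)$ put $K=\max(C_02^iR,L)$ and, using these wavelets and padding with zeros,

$$A_\iota f=(\tilde\Phi_LF_{i,k})_k,\qquad B_\iota(h_k)_k=\tilde\varphi_j(D)\Big[\sum_k\xi_{i,k}(2^j|x|)\,h_k(x/|x|)\Big].$$

These maps are equivariant, and

$$\|A_\iota\|\lesssim H2^{-iN}\min(1,R/L)^N\lesssim H(R/K)^N,\qquad\|B_\iota\|\lesssim2^{j(s_2-d/p_2)}R^{m/p_2}.$$

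Since $\delta\ne\alpha$, we have $\sum_j[2^{-j\delta}(1+2^{-j}R)^{-\alpha}]^\rho\lesssim R^{-\rho\mu}$. For fixed $K,L,R$ there are $O(\log(2K/R))$ possible values of $i$. Taking $N>\mu+m\gamma$ and summing over $R\le K$, we get

$$\sum_{\iota\text{ with given }K,L}(\|A_\iota\|\,\|B_\iota\|)^\rho\lesssim K^{-\rho(\mu+m\gamma)}\qquad(0<\rho\le1).$$

Let $P_K$ be the sum of the operators $B_\iota T_{K,L}A_\iota$ with the given $K$. Then (3.2) follows from (1.2). The bound on $\|P_K\|$ follows by summing over $L$ if $\gamma>0$.

If $\gamma\le0$, the sum over $L$ is taken differently. For fixed $j,R,i$, the terms with $L\le C_02^iR$ belong to the same $K$. As $\Phi_L\tilde\Phi_L=\Phi_L$, they combine into one term containing a partial sum of the $\Phi_L$, and these partial sums are uniformly bounded on $L_p$ [3]. All other terms have $L=K$. This gives the asserted norm bound.

The full series converges absolutely. Summing successively over $L,i,R,j$ in $\mathcal S'$ identifies its sum as $\mathrm{id}$. ∎

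For the rest of this section we work in the Kashin range. For $\mathcal M$ as in (3.1) and $0\le x\le1/r'$, let $Q(x)=Q_{\mathcal M}(x)$ be the least constant in

$$\|f\|_a\le Q(x)L^{mx}\|f\|_{r'}\quad(f\in\mathcal M),\qquad \frac1a=\frac1{r'}-x.$$

Then $Q(0)\le1$, and $Q$ is logarithmically convex by Hölder's inequality. Nikol'skii's inequality gives $Q(y)\lesssim Q(x)$ for $x\le y$.

Let $E_n(K,L)$ be the infimum of $Q_{\mathcal M}(\gamma)$ over invariant $\mathcal M\subset\mathcal P$ of codimension less than $n$. Then

$$s_n^\circ(T_{K,L})\lesssim L^{m\gamma}E_n(K,L).\tag{3.3}$$

For Gelfand numbers use the subspace $\Phi_L^{-1}(\mathcal M)$. For Kolmogorov numbers use $\Phi_L(\mathcal P\ominus\mathcal M)$. Indeed, any $h$ annihilating this space has $\Phi_Lh\in\mathcal M$, so

$$|\langle\Phi_Lf,h\rangle|\le\|f\|_{p_1}\|\Phi_Lh\|_{p_1'}\lesssim Q(\gamma)L^{m\gamma}\|f\|_{p_1}\|h\|_{p_2'}.$$

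### 3.2 Invariant subspaces on copies of the circle

Write $[t]=\operatorname{dist}(t,\pi\mathbb Z)$, and let $0\le\theta\le1$. We say that $\mathcal M$ in (3.1) has *property $(\eta,\theta)$* if every function $u(t)=\sum_{\ell\in\mathcal L}v_\ell e^{\mathrm i\ell t}$ with $v_\ell\in V_\ell$ satisfies

$$
\|u\|_2\le\eta\,\|u\,\mathbf 1_{\{[\,\cdot\,-t_0]\ge\theta\}}\|_1\qquad\text{for all }t_0.\tag{3.4}
$$

The norms are taken on $\{1,\dots,K\}\times\mathbb T$.

We need two known results. Part (i) below is due to Kashin and Garnaev–Gluskin [10, 5]. Part (ii) is the usual consequence of the restricted isometry theorem for partial Fourier matrices [1, 13]; see [4, Chs. 6 and 12].

**Lemma 3.2.** *Let $1\le s\le M$. There is a subspace $V\subset\mathbb C^M$ on which $\|v\|_2\le(16s)^{-1/2}\|v\|_1$, and it can be chosen in either of the following ways:*

- (i) $\operatorname{codim}V\lesssim s\log(2M/s)$;
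- (ii) *if the coordinates are indexed by a finite abelian group, $V$ is defined by the vanishing of $O(s\log^C2M)$ Fourier coefficients.*

By Cauchy–Schwarz, any $3s$ terms of $\|v\|_1$ can be absorbed on the left. Hence

$$
\|v\|_2\le s^{-1/2}\sum_{i\notin E}|v_i|\qquad(v\in V,\ |E|\le3s).\tag{3.5}
$$

**Proposition 3.3.** *Let $L\le K$.*

- (i) *For $1/K\le\theta\le1$ there is an invariant $\mathcal M$ with property $(\theta^{-1}K^{-1/2},\theta)$ and codimension $\lesssim KL^m\theta\log(2/\theta)$.*
- (ii) *For $0<s\le KL$ there is an invariant $\mathcal M$ with property $((L/s)^{1/2},\theta)$ and codimension $\lesssim sL^{d-2}\log^C2K$. Here $\theta=s/(KL)$ if $s\ge K$, and $\theta=0$ otherwise.*

**Proof.** (i) Put $s=\theta K$ and $t_k=2\pi k/K$. Take $V\subset\mathbb C^K$ from Lemma 3.2(i), and set

$$V_\ell=\{v\in V:(e^{\mathrm i\ell t_k}v_k)_k\in V\}.$$

The codimension bound follows from (3.1).

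Fix $t$ and form the array $u_{kj}=u_k(t+t_j)$ on $\mathbb Z_K^2$. Every column $(u_{kj})_k$ and every diagonal $(u_{k,k+i})_k$ belongs to $V$. The set $E=\{j:[t+t_j-t_0]<\theta\}$ has at most $\theta K+2\le3s$ elements. Apply (3.5) to the diagonals, then Minkowski's inequality, then (3.5) to the columns:

$$
\begin{aligned}
\Big(\sum_{k,j}|u_{kj}|^2\Big)^{1/2}
&\le s^{-1/2}\Big(\sum_i\Big(\sum_{j\notin E}|u_{j-i,j}|\Big)^2\Big)^{1/2}\\
&\le s^{-1/2}\sum_{j\notin E}\Big(\sum_k|u_{kj}|^2\Big)^{1/2}
\le s^{-1}\sum_{j\notin E}\sum_k|u_{kj}|.
\end{aligned}
$$

The left side is $K^{1/2}\|u\|_2$, because the frequencies are distinct modulo $K$. Averaging over $t$ gives (3.4) with $\eta=K^{1/2}/s$.

(ii) For $s\ge1$, let $\Lambda$ be the set of frequencies given by Lemma 3.2(ii) for $\mathbb Z_K\times\mathbb Z_L$. For $s<1$ let $\Lambda=\emptyset$; then (3.5) holds trivially with $E=\emptyset$. Put

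$$V_\ell=\{v:\hat v(i)=0\text{ whenever }(i,\ell)\in\Lambda\}.$$

The array $u_k(t+2\pi j/L)$ has Euclidean norm $L^{1/2}\|u\|_2$, and its Fourier transform vanishes on $\Lambda$. If $s\ge K$, the excluded arcs contain at most $K(\theta L+2)\le3s$ entries. Apply (3.5) and average over $t$. ∎

### 3.3 From the circle to the sphere

Put $z(\omega)=\omega_1+\mathrm i\omega_2$. The next lemma says that few great circles pass close to two points which are neither close nor nearly antipodal.

**Lemma 3.4.** *Let $\omega,\omega'\in\mathbb S$, $\epsilon>0$ and $0<\vartheta\le2$. The set of $g\in O(d)$ for which there are $t,t'$ with*

$$|z(g\omega)-e^{\mathrm it}|\le\epsilon,\qquad|z(g\omega')-e^{\mathrm it'}|\le\epsilon,\qquad[t-t']>\vartheta/2$$

*has measure $\lesssim(\epsilon/\vartheta)^{2\nu}$.*

**Proof.** We may assume that $d\ge3$ and that the set is nonempty. Let $P$ be the projection onto the last $d-2$ coordinates. For $g$ in the set, $g\omega$ is within $\sqrt{2\epsilon}$ of $(\cos t,\sin t,0)$, and similarly for $g\omega'$. In particular $|Pg\omega|,|Pg\omega'|\le\sqrt{2\epsilon}$. The first of these conditions has probability $\lesssim\epsilon^\nu$, which suffices if $\vartheta\le C\sqrt\epsilon$.

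Suppose $\vartheta>C\sqrt\epsilon$ with $C$ large. Then $\omega'=\omega\cos\varphi+\xi\sin\varphi$ for a unit vector $\xi\perp\omega$, with $\sin\varphi\gtrsim\vartheta$. Hence $|Pg\xi|\lesssim\sqrt\epsilon/\vartheta$.

Given $g\omega$, the vector $g\xi$ is uniform on the unit sphere of $(g\omega)^\perp$. The restriction of $P$ to this $(d-1)$-dimensional space has $d-2$ singular values that are at least $|z(g\omega)|\ge\frac12$. The conditional probability is therefore $\lesssim(\sqrt\epsilon/\vartheta)^{d-2}$. Multiply the two bounds. ∎

**Proposition 3.5.** *Suppose $\mathcal M$ has property $(\eta,\theta)$. Put*

$$\Sigma=\sum_{\vartheta\in2^{\mathbb Z},\ \theta/2\le\vartheta\le2}\vartheta^{1/r-4\nu\beta},\qquad D=\eta K^{1/r}L^{-\beta}\Sigma.$$

*Then*

$$
Q(\gamma)\lesssim\min\big\{1,\ L^{-\nu b^*}D^{b/\beta},\ L^{-\nu b^*}D^{b^*/(2\beta)}\big\}.\tag{3.6}
$$

**Proof.** *Step 1. A transform along great circles.* Fix $\phi\in C_c^\infty(\frac18,2)$ with $0\le\phi\le1$ and $\phi=1$ on $[\frac14,1]$. Put

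$$\Psi(\zeta)=L^{-1}\sum_{\ell\ge0}\phi\Big(\frac{\ell+1}L\Big)\zeta^\ell.$$

Summation by parts gives

$$|\Psi(\zeta)|\lesssim(1+L|1-\zeta|)^{-N}\qquad(|\zeta|\le1).\tag{3.7}$$

For $g\in O(d)$ define a function $f^g$ on $\{1,\dots,K\}\times\mathbb T$ by

$$f_k^g(t)=L^{1+3\nu/2}\int_{\mathbb S}f_k(\omega)\,\overline{\Psi(e^{-\mathrm it}z(g\omega))}\,d\omega.$$

We have $z^\ell\in\mathcal H_\ell$ and $\|z^\ell\|_2^2=\Gamma(d/2)\,\ell!/\Gamma(\ell+d/2)\sim(\ell+1)^{-\nu}$. Thus, if $f\in\mathcal M$, the $\ell$th Fourier coefficient of $f^g$ lies in $V_\ell$, and (3.4) applies to $f^g$.

Schur's orthogonality relations give

$$\int\big\langle\widehat{f^g}(\ell),\widehat{h^g}(\ell)\big\rangle\,dg
=L^{3\nu}\phi\Big(\frac{\ell+1}L\Big)^2\frac{\|z^\ell\|_2^2}{\dim\mathcal H_\ell}\,\langle\Pi_\ell f,\Pi_\ell h\rangle.$$

The scalar factor is bounded, and it is $\sim1$ on $\mathcal L$. Consequently, for $f\in\mathcal P$ and $h\in L_2$,

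$$
\int\|h^g\|_2^2\,dg\lesssim\|h\|_2^2,\qquad|\langle f,h\rangle|\lesssim\int\|f^g\|_2\|h^g\|_2\,dg.\tag{3.8}
$$

*Step 2. A bilinear estimate.* For $q\in\{1,2\}$ and arbitrary $f,h$, set

$$B_q^\vartheta(f,h)=\iint\sum_k|f_k^g(t)|\ \big\|h^g\mathbf 1_{\{\vartheta/2<[\,\cdot\,-t]\le\vartheta\}}\big\|_q\,dt\,dg.$$

By Cauchy–Schwarz, Fubini and the first part of (3.8),

$$B_q^\vartheta(f,h)\lesssim(K\vartheta)^{1/q}\|f\|_2\|h\|_2.$$

We also have

$$B_q^\vartheta(f,h)\lesssim L^{1-1/q+\nu}\vartheta^{-2\nu}\|f\|_1\|h\|_1.$$

By Minkowski's inequality, it suffices to check this for two point masses. By (3.7),

$$|\Psi(\zeta)\Psi(\zeta')|\lesssim\sum_{\lambda=1,2,4,\dots}\lambda^{-N}\,\mathbf 1_{\{|1-\zeta|\le\lambda/L\}}\mathbf 1_{\{|1-\zeta'|\le\lambda/L\}}.$$

Put $\epsilon=\lambda/L$. For fixed $g$, each indicator confines its circle variable to a set of measure $O(\epsilon)$. By Lemma 3.4, the term with index $\lambda$ contributes at most a constant times

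$$\lambda^{-N}L^{2+3\nu}\epsilon^{1+1/q}(\epsilon/\vartheta)^{2\nu}.$$

Summing over $\lambda$ proves the claim.

Now $B_q^\vartheta(f,h)$ is the norm of a bilinear expression in a fixed space $L_1(L_q)$. Bilinear complex interpolation yields

$$
B_q^\vartheta(f,h)\lesssim(K\vartheta)^{2/(qr)}\big(L^{1-1/q+\nu}\vartheta^{-2\nu}\big)^{2\beta}\|f\|_{r'}\|h\|_{r'}.\tag{3.9}
$$

*Step 3. The $L_2$-estimate.* Let $f\in\mathcal M$ and $u=f^g$. Using (3.4) twice,

$$\|u\|_2^2\le\eta\|u\|_1\|u\|_2\le\eta^2\int\sum_k|u_k(t)|\,\|u\mathbf 1_{\{[\,\cdot\,-t]\ge\theta\}}\|_1\,dt.$$

Integrate over $g$ and apply (3.8) and (3.9). With $\vartheta$ ranging as in $\Sigma$,

$$\|f\|_2^2\lesssim\eta^2\sum_\vartheta B_1^\vartheta(f,f)\lesssim\eta^2K^{2/r}L^{2\nu\beta}\Sigma^2\|f\|_{r'}^2.$$

Here we used $\vartheta\le2$ and $\Sigma\ge1$. Since $m=2\nu+1$, this says that $Q(\beta)\lesssim DL^{-\nu\beta}$.

*Step 4. The $L_r$-estimate.* Let also $v=h^g$. Call $t$ *heavy* if the set $\{[\,\cdot\,-t]<\theta/2\}$ carries more than half of $\|v\|_2^2$. Any two heavy points satisfy $[t-t']<\theta$, so a single choice of $t_0$ in (3.4) excludes them all. Therefore

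$$\|u\|_2\|v\|_2\le\sqrt2\,\eta\int\sum_k|u_k(t)|\,\|v\mathbf 1_{\{[\,\cdot\,-t]\ge\theta/2\}}\|_2\,dt.$$

By (3.8) and (3.9),

$$|\langle f,h\rangle|\lesssim\eta\sum_\vartheta B_2^\vartheta(f,h)\lesssim\eta K^{1/r}L^{m\beta}\Sigma\,\|f\|_{r'}\|h\|_{r'}.$$

Hence $Q(2\beta)\lesssim DL^{-2\nu\beta}$.

For $\gamma\le2\beta$, (3.6) follows by logarithmic convexity between the points $0$, $\beta$ and $2\beta$. For $\gamma>2\beta$, use $Q(\gamma)\lesssim Q(2\beta)$. ∎

For the uniform norm we also use a zonal transform.

**Proposition 3.6.** *Let $d\ge3$ and $\nu_*=\max(0,\nu-m/r)$. If $\mathcal M$ has property $(\eta,\theta)$, then*

$$Q(1/r')\lesssim\eta K^{1/r}L^{-m\beta}(L^{-1}+\theta)^{-\nu_*}\log2L.$$

**Proof.** Fix $f\in\mathcal M$ and $\omega\in\mathbb S$. Put $\zeta=e^{\mathrm it-1/L}$ and $u(t)=\sum_\ell\zeta^\ell\,\Pi_\ell f(\omega)$. Then (3.4) applies to $u$, and $|f_k(\omega)|\lesssim L^{1/2}\|u\|_2$.

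The function $u$ is the integral of $f$ against the Poisson kernel

$$\mathcal K(t,\varphi)=\frac{1-\zeta^2}{(1-\zeta e^{\mathrm i\varphi})^{d/2}(1-\zeta e^{-\mathrm i\varphi})^{d/2}},$$

where $\varphi$ is the angular distance from $\omega$. The numerator is $O(L^{-1}+[t])$, and the larger of $|1-\zeta e^{\pm\mathrm i\varphi}|$ is $\gtrsim L^{-1}+[t]+[\varphi]$. Since $d>2$, we have $\int|1-\zeta e^{\pm\mathrm i\varphi}|^{-d/2}dt\lesssim L^\nu$. It follows that

$$\int_{[t]\ge\theta}|\mathcal K(t,\varphi)|\,dt\lesssim L^\nu(L^{-1}+\theta+[\varphi])^{-\nu}.$$

The $L_r(\mathbb S)$-norm of the right side is $\lesssim L^\nu(L^{-1}+\theta)^{-\nu_*}\log2L$. Now apply (3.4) with $t_0=0$ and Hölder's inequality, noting that $\frac12+\nu-m/r'=-m\beta$. ∎

## 4 Proofs of the main results

### 4.1 The lower bound in Theorem 2.2

We use Gluskin's theorem [7] in the form recorded in [18]. In the Kashin range, for $k\le M/4$,

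$$
s_k(\mathrm{id}:\ell_{p_1}^M\to\ell_{p_2}^M)\sim\min(1,M^{1/r}k^{-1/2})^{b/\beta}.\tag{4.1}
$$

*Step 1. Functions on an annulus.* Denote the spaces in (1.1) by $X$ and $Y$. Powers of $1-\Delta$ are equivariant isomorphisms that shift smoothness in both the weighted and unweighted scales [16, Ch. 6]. We may therefore assume $s_2<0<s_1$.

Let $R$ be large. Put $j=\log_2R$ if $\delta<\alpha$, and $j=0$ otherwise, so that $2^{j\delta}(2^{-j}R)^\alpha=R^\mu$. Fix a real $\chi_0\in C_c^\infty(0,1)$ with $\int\chi_0^2=1$. On

$$\mathcal E=\bigoplus_{R/8<\ell+1<2R}\mathbb C^R\otimes\mathcal H_\ell$$

define the equivariant maps

$$Jf(x)=\sum_{i=1}^R\chi_0(2^j|x|-R-i)f_i(x/|x|),\qquad J'f(x)=c\,2^{jd}(2^j|x|)^{-m}Jf(x).$$

The constant $c=c(d)$ is chosen so that $\langle Jf,J'h\rangle=\langle f,h\rangle$.

By Bernstein's inequality, derivatives of $Jf$ of order $l$ have $L_p$-norm $\lesssim2^{j(l-d/p)}R^{m/p}\|f\|_p$. Combine this with the interpolation inequality $\|F\|_{B^s_{p,1}}\lesssim\|F\|_p^{1-s/N}\|F\|_{W_p^N}^{s/N}$, valid for $0<s<N$. We obtain

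$$
\begin{aligned}
\|Jf\|_X&\lesssim(2^{-j}R)^\alpha2^{j(s_1-d/p_1)}R^{m/p_1}\|f\|_{p_1},\\
\|J'h\|_{Y^*}\lesssim\|J'h\|_{B^{-s_2}_{p_2',1}}&\lesssim2^{j(d/p_2-s_2)}R^{-m/p_2}\|h\|_{p_2'}.
\end{aligned}
$$

*Step 2. One harmonic of each degree.* Choose one nonzero $Y_\ell\in\mathcal H_\ell$ for each degree occurring in $\mathcal E$. Suppose that $\psi_1,\dots,\psi_M\in\operatorname{span}\{Y_\ell\}$, with Gram matrix $G$, satisfy

$$
\Big\|\sum_\iota y_\iota\psi_\iota\Big\|_p\lesssim v^{1/p}\|y\|_p,\qquad\|G^{-1}:\ell_p^M\to\ell_p^M\|\lesssim v^{-1}\qquad(1\le p\le\infty).\tag{4.2}
$$

Define $U:\ell_{p_1}^{RM}\to X$ and $W:Y\to\ell_{p_2}^{RM}$ by

$$Uy=J\sum y_{i\iota}\,e_i\otimes\psi_\iota,\qquad WF=\big(\langle F,J'(e_i\otimes\psi_\iota)\rangle\big)_{i,\iota}.$$

Then $WU=I\otimes G$ and $\|U\|\,\|W\|\,\|G^{-1}\|\lesssim R^\mu(R^mv)^\gamma$.

Let $n\le ckR^{d-2}$ with $c$ small. As in (3.1), an invariant subspace of $\mathcal E$ of codimension less than $n$ meets $\bigoplus\mathbb C^R\otimes Y_\ell$ in codimension less than $k$.

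For an invariant $\mathcal M\subset X$ of codimension less than $n$, apply this to $J^{-1}(\mathcal M)$. It gives $\operatorname{codim}U^{-1}(\mathcal M)<k$. For an invariant $\mathcal N\subset Y$ of dimension less than $n$, apply it to $\{h:J'h\text{ annihilates }\mathcal N\}$. It gives $\dim W(\mathcal N)<k$. In both cases,

$$
s_n^\circ(\mathrm{id})\gtrsim R^{-\mu}(R^mv)^{-\gamma}\,s_k(\mathrm{id}:\ell_{p_1}^{RM}\to\ell_{p_2}^{RM}),\qquad n\le ckR^{d-2}.\tag{4.3}
$$

*Step 3. Zonal harmonics.* Take $M=1$, and let $\psi_1$ be $R^{-m}$ times the kernel of $\Phi_R$ with a fixed pole. Then $\|\psi_1\|_\infty\lesssim1$ and $\|\psi_1\|_1\lesssim R^{-m}\sim\|\psi_1\|_2^2$. Thus (4.2) holds with $v=R^{-m}$.

In (4.1) and (4.3), the choice $k\sim R$ gives the bound $R^{-\mu-b}$ at $n\sim R^{d-1}$. The choice $k\sim R^{2/r}$ gives $R^{-\mu}$ at $n\sim R^{d-2+2/r}$. By monotonicity, $s_n^\circ\gtrsim n^{-\varkappa_2}+n^{-\varkappa_3}$ for all $n$.

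*Step 4. Harmonics near a great circle.* Take $Y_\ell=z^\ell$, and let $\Psi$ be as in (3.7) with $L=R$. Put

$$\psi_\iota=\Psi(e^{-\mathrm iC_1\iota/R}z),\qquad1\le\iota\le M=\lfloor R/C_1\rfloor.$$

The set $\{|1-z|\le\epsilon\}$ has measure $O(\epsilon^{d/2})$. With $v=R^{-d/2}$, (3.7) and the formula for $\|z^\ell\|_2$ give

$$\sum_\iota|\psi_\iota|\lesssim1,\qquad\|\psi_\iota\|_1\lesssim v\sim\|\psi_\iota\|_2^2,\qquad|\langle\psi_\iota,\psi_{\iota'}\rangle|\lesssim\frac v{C_1^2|\iota-\iota'|^2}\quad(\iota\ne\iota').$$

For large $C_1$, interpolation and a Neumann series give (4.2). Here $R^mv=R^\nu$.

The choice $k\sim R^2$ gives the bound $R^{-\mu-\nu\gamma-2b}$ at $n\sim R^d$. The choice $k\sim R^{4/r}$ gives $R^{-\mu-\nu\gamma}$ at $n\sim R^{d-2+4/r}$. If $\gamma\le2\beta$, these yield $s_n^\circ\gtrsim n^{-\varkappa_1}+n^{-\varkappa_4}$.

The bound with $\varkappa_5$ follows from (2.1). If $\gamma>2\beta$, so does the bound with $\varkappa_1=\mu/d+\beta$. In that case $\varkappa_4$ is a convex combination of $\varkappa_1$ and $\varkappa_5$, with weights proportional to $d-2$ and $4/r$. ∎

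### 4.2 Proof of Theorem 2.1

The lower bounds follow from (P1) and Section 4.1, since $\varkappa\le\varkappa_1$. For an upper bound $n^{-\tau_0}$ it suffices to show

$$
\|P_K\|_{(\tau)}\lesssim K^{d(\tau-\tau_0)}\quad\text{for all }\tau\text{ near }\tau_0.\tag{4.4}
$$

Indeed, apply (1.2) with $\tau>\tau_0$ to the sum over $K^d\le n$, apply it with $\tau<\tau_0$ to the remaining sum, and use (P2).

The rank bound gives $\|T_{K,L}\|_{(\tau)}\lesssim(KL^m)^\tau\|T_{K,L}\|$. By (3.2), this proves (4.4) with $\tau_0=\mu/d+\min(\gamma,0)$, and hence the first assertion.

In the Kashin range we claim that, for every $\tau>m$,

$$
E_n(K,L)\lesssim\Big(\frac{KL^m}n\Big)^\tau(KL)^{-b}L^{-\nu b^*}.\tag{4.5}
$$

We may assume $n\le\dim\mathcal P$. Put $\theta=c\,(n/(KL^m))^{\tau/m}$ with $c$ small.

If $\theta\ge1/K$, the subspace of Proposition 3.3(i) has codimension less than $n$. Since $4\nu\beta\le d-2$, we have $\Sigma\lesssim\theta^{2-d}$ and $D\lesssim\theta^{-m}(KL)^{-\beta}$. Thus (3.6) gives (4.5).

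If $\theta<1/K$, the right side of (4.5) is $\gtrsim K^{m-2b-\nu b^*}\ge1$, because $2b+\nu b^*\le d\beta\le m$. Then (4.5) follows from $E_n\lesssim1$.

The right side of (4.5) increases with $L$, so we may replace $L$ by $K$ there. As $\gamma>0$, (3.2) and (3.3) give (4.4) with $\tau_0=\varkappa_1$ for all $\tau>m$. Finally, $\mu\ge d(d-1)$ implies $\varkappa_1>m$. ∎

### 4.3 The upper bounds in Theorem 2.2

It suffices to prove

$$
K^{-\mu}E_n(K,L)\lesssim n^{-\varkappa}\log^C2K\qquad(L\le K).\tag{4.6}
$$

Indeed, (3.2) and (3.3) then give $\|P_K\|_{(\varkappa)}\lesssim\log^C2K$. We use (1.2) for $K\le n^{\varkappa/\mu}$, and $\|P_K\|\lesssim K^{-\mu}$ for larger $K$.

Again we may assume $n\le\dim\mathcal P$, so $K\gtrsim n^{1/d}$. Take the subspace of Proposition 3.3(ii) with $s=cnL^{2-d}\log^{-C}2K$. Its codimension is less than $n$. Suppressing powers of $\log2K$ for the rest of the proof, we have

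$$\eta\lesssim(L^m/n)^{1/2},\qquad(L^{-1}+\theta)^{-1}\lesssim\min(L,KL^m/n).$$

*Case (a).* The hypothesis says that $1/r>4\nu\beta$. Hence $\Sigma\lesssim1$ and $D\lesssim n^{-1/2}L^\nu(KL)^{1/r}$. With this bound inserted, the right side of (3.6) is nondecreasing in $L$, since $b^*\le2b$. We obtain

$$E_n(K,L)\lesssim\min\Big\{1,\ K^{-\nu b^*}\Big(\frac{K^{d-2+4/r}}n\Big)^{b/(2\beta)},\ \Big(\frac{K^{2d/r}}n\Big)^{b^*/(4\beta)}\Big\}.$$

After multiplication by $K^{-\mu}$, this is a continuous, eventually decreasing, piecewise power function of $K$. Its maximum on $K\ge n^{1/d}$ occurs at one of the points

$$K^d=n,\qquad K^{d-2+4/r}=n,\qquad K^{2d/r}=n.$$

The values there are $n^{-\varkappa_1}$, $n^{-\varkappa_4}$ and $n^{-\varkappa_5}$. This proves (4.6). Since (a) covers $d=2$, assume from now on that $d\ge3$.

*Case (b).* Proposition 3.6 gives

$$
Q(1/r')\lesssim\min\big\{1,\ n^{-1/2}K^{d/r}\min(K,K^d/n)^{\nu_*}\big\}.\tag{4.7}
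$$

Multiply by $K^{-\mu}$ and argue as before. If $\nu_*=0$, the relevant points are $K^d=n$ and $K^{2d/r}=n$, with values $n^{-\varkappa_1}$ and $n^{-\varkappa_5}$. If $\nu_*>0$, they are

$$K^d=n,\qquad K^{d-1}=n,\qquad K^{d-2+2/r}=n,$$

with values $n^{-\varkappa_1}$, $n^{-\varkappa_2}$ and $n^{-\varkappa_3}$.

*Case (c).* Put $d_*=2d/r+2\nu_*=\max(2d/r,\ d-2+2/r)$. The hypothesis implies $\mu/d_*\le\gamma r'/2$. By (4.7), which does not depend on $\gamma$, and logarithmic convexity,

$$Q(\gamma)\le Q(1/r')^{\gamma r'}\lesssim\min\big\{1,(K^{d_*}/n)^{\gamma r'/2}\big\}\le K^\mu n^{-\mu/d_*}.$$

Here $\mu/d_*=\min(\varkappa_3,\varkappa_5)\ge\varkappa$. The summation above gives the upper bound with exponent $\mu/d_*$, and the lower bound then forces $\mu/d_*=\varkappa$. ∎

**Remark 4.1.** Two questions remain open. First, for $d\ge3$, $r\ge2+\frac1{d-2}$, $\gamma<1/r'$ and $d\gamma/(r-1)<\mu<d(d-1)$, we have not proved that $\varkappa$ is always the exact exponent. Second, we have not determined when the logarithm in Theorem 2.2 can be removed.
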